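# The Optimal Noise Exponent for Sparsity Order Estimation from a Single Compressed Observation Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semper, Römer, Hotz and Del Galdo characterized the sensing matrices for which a block rearrangement of the measurement vector has rank equal to the sparsity order of the signal. We allow arbitrary linear rearrangements and ask how much noise the rank can withstand, uniformly over all supports. For signals of length $N$ and sparsity at most $K$, the Vandermonde designs for overlapping blocks tolerate noise of size only $O(N^{-(K-1)/2})$, while non-overlapping blocks need $K^2$ measurements. We prove that with $m$ measurements, where $2^dK\le m\le 2^{d+1}K$, the best possible noise level for large $N$ is $N^{-\Theta_d(\alpha)}$ with
$$\alpha=K^{1/(d+1)}+(2^{d+1}K-m)^{1/d}.$$
In particular, $4K$ measurements reduce the exponent from order $K$ to order $\sqrt K$, and $8K$ measurements reduce it to order $K^{1/3}$. The optimum is attained by Khatri-Rao products of random Vandermonde matrices. The converse covers every sensing matrix and every linear rearrangement whose rank equals the sparsity order.

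## I. Introduction

In compressive sensing, a vector $x\in\mathbb C^N$ with few non-zero entries is observed through $m\ll N$ linear measurements. The number of these entries, the sparsity order, determines how many measurements are needed and when a greedy reconstruction should stop. It is therefore useful to estimate it before any reconstruction is attempted.

One way to do so is to arrange the measurements in a matrix whose rank is the sparsity order. In noise, this works only if the non-zero singular values of that matrix stay away from zero. This paper determines how large they can be made for a given number of measurements.

### A. Related Work

Our starting point is the work of Semper, Römer, Hotz and Del Galdo [1, Theorems II.1 and II.2]. They cut the measurement vector into blocks and use these as the columns of a matrix. Non-overlapping blocks require a Khatri-Rao structured sensing matrix and $m\ge K^2$. Overlapping blocks, together with a Vandermonde factor, reach $m=2K-1$. Both theorems concern the exact rank, and the performance in noise is studied by simulation. Other estimators target a continuous surrogate of the sparsity order [2] or are analyzed in a large system limit [3].

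Thresholding the singular values of a multilevel Hankel matrix is an established way of counting sources in multidimensional harmonic retrieval. The guarantee of Huang, Li and Liu [4] involves the minimal separation of the nodes to the power $2K-2$ and uses on the order of $K^d$ samples in dimension $d$. The bounds for multivariate Vandermonde matrices of Kunis and Nagel [5], of Friedland and Yomdin [6], and of Li for nodes in general position [7] also have exponents linear in the number of clustered nodes.

Closest to our construction are the results of Diab and Batenkov [8]. They imply that a fixed generic cluster of $K$ nodes in dimension $d$, when shrunk to a point, has an exponent of order $K^{1/d}$. This suggests the improvement obtained here. However, a sensing matrix has to work for all $\binom NK$ supports, including those whose nodes are nearly degenerate or cluster at several scales. Uniform bounds of this kind, called robust Kruskal rank bounds, are known for Khatri-Rao products of independently perturbed factors [9]. Such perturbations destroy the Vandermonde structure that permits overlap.

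We borrow several techniques. The passage from spaces of functions to sets of initial exponents comes from the theory of Newton–Okounkov bodies [10]. The use of Taylor approximation on uniformly parametrized sets follows Pila and Wilkie [11]. Lemma II.3 is a variant of Freiman's $2^n$ theorem, see Green and Tao [12], proved by the usual Prékopa–Leindler induction. Power-type inequalities for sumsets in a box appear in [13], [14]. Multiplying a linear dependence by monomials is a classical device for Cayley–Bacharach sets [15], and Jacobians were used to obtain anti-concentration in [16].

### B. Contributions

The main result, Theorem II.1, gives the optimal noise exponent up to constant factors whenever $m/K\ge2$ is bounded. It strengthens the theorems of [1] in two ways.

First, it provides designs with $O(K)$ measurements whose noise exponent is an arbitrarily small power of $K$. The guarantee holds for all supports simultaneously and for every $N\ge m$. Second, it shows that no other sensing matrix and linear rearrangement can do better as $N\to\infty$. To our knowledge, neither statement was known. We also show that $K^{1+\varepsilon}$ measurements bring the exponent down to $O_\varepsilon(\log K)$.

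### C. Notation

We write $[N]=\{1,\dots,N\}$. The matrix $X_S$ consists of the columns of $X$ indexed by $S$, and $\sigma_s(X)$ is the $s$-th largest singular value. Norms are Euclidean for vectors and spectral for matrices, and linear maps carry the induced norm. The Kruskal rank $\operatorname{rk}^*X$ is the largest $K$ such that any $K$ columns are linearly independent. For $z\in\mathbb C^D$ and $\nu\in\mathbb N_0^D$ we set $z^\nu=\prod_i z_i^{\nu_i}$. Finally, $P+Q=\{p+q:p\in P,\ q\in Q\}$.

## II. Sparsity Order Estimation

### A. Data model setup

We observe $b=Ax+n$, where $A=[a_1,\dots,a_N]\in\mathbb C^{m\times N}$ and $n$ is noise. We then apply a linear map $L:\mathbb C^m\to\mathbb C^{\ell\times k}$, where $\ell$ and $k$ are arbitrary. The block rearrangements of [1] are special cases.

**Definition II.1.** Let $1\le K\le N$. The pair $(A,L)$ is a *scheme of order $K$* if $\operatorname{rk}L(Ax)=|\operatorname{supp}x|$ whenever $|\operatorname{supp}x|\le K$.

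The argument of [1, Theorem II.1] applies directly in this setting.

**Lemma II.1.** *The pair $(A,L)$ is a scheme of order $K$ if and only if $L(a_q)=u_qv_q^{\mathrm T}$ for all $q\in[N]$, where $U=[u_1,\dots,u_N]$ and $V=[v_1,\dots,v_N]$ satisfy $\operatorname{rk}^*U\ge K$ and $\operatorname{rk}^*V\ge K$.*

*Proof.* The $1$-sparse signals force each $L(a_q)$ to have rank one. For $S=\operatorname{supp}x$ we then have
$$L(Ax)=U_S\operatorname{diag}(x_S)V_S^{\mathrm T}.\tag{1}$$
This matrix has rank $|S|$ exactly when $U_S$ and $V_S$ both have full column rank. ∎

### B. Sparsity order estimation in the presence of noise

Call $x$ *admissible* if it has at most $K$ non-zero entries and each of them has modulus at least $1$.

**Definition II.2.** The *margin* of a scheme of order $K$ is
$$\gamma=\frac{\inf\{\sigma_{|\operatorname{supp}x|}(L(Ax)) : x\ne0\text{ admissible}\}}{\|L\|\,\max_q\|a_q\|}.$$

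Up to a factor of two, this is the largest noise level that singular value thresholding tolerates. Indeed, normalize $\max_q\|a_q\|=1$ and let $\|n\|\le\eta$. If $\eta<\gamma/2$, Weyl's inequality shows that exactly $|\operatorname{supp}x|$ singular values of $L(b)$ exceed $\|L\|\eta$, for every admissible $x$. If $\eta>\gamma$, no fixed threshold works. The signal $x=0$ requires a threshold of at least $\|L\|\eta$, and then some noiseless signal is undercounted.

**Theorem II.1.** *For every integer $d\ge1$ there are positive constants $c_d,C_d,K_d$ with the following property. Let $K\ge K_d$ and $2^dK\le m\le2^{d+1}K$, and set*
$$\alpha=K^{1/(d+1)}+(2^{d+1}K-m)^{1/d}.$$

1. *For $N\ge N_0(m)$, every scheme of order $K$ with at most $m$ measurements has $\gamma\le N^{-c_d\alpha}$.*
2. *For every $N\ge m$, with probability at least $1-4N^{-2}$, Algorithm III.1 returns a scheme of order $K$ with at most $m$ measurements and $\gamma\ge N^{-C_d\alpha}$.*

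Part 1 is proved in Section II-D and Part 2 in Section III-C.

For a fixed ratio $t\ge2$ and $m=\lfloor tK\rfloor$, the theorem says that the optimal exponent has order
$$K^{1/\lfloor\log_2t\rfloor}.$$
The order therefore drops exactly when $t$ reaches a power of two. The second term of $\alpha$ describes the transition just below each of these values.

### C. Noise margin for overlapping blocks

In the designs of [1, Theorem II.2], the factor $V$ in (1) is a Vandermonde matrix, whatever the amount of overlap. This alone limits the margin. The next lemma is the source of all our upper bounds on $\gamma$.

**Lemma II.2.** *Suppose that $K$ of the vectors $u_q/\|u_q\|$, or $K$ of the vectors $v_q/\|v_q\|$, lie within distance $\varepsilon$ of a subspace of dimension less than $K$. Then $\gamma\le K\varepsilon$.*

*Proof.* By symmetry, consider the first case. Let $S$ be the set of these $K$ indices and let $x$ be its indicator vector. Write $\bar U,\bar V$ for the factors with normalized columns. Then $L(Ax)=\bar U_S\operatorname{diag}(\beta_S)\bar V_S^{\mathrm T}$ with $\beta_q=\|L(a_q)\|\le\|L\|\|a_q\|$. The claim follows from $\sigma_K(\bar U_S)\le\sqrt K\varepsilon$ and $\|\bar V_S\|\le\sqrt K$. ∎

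**Corollary II.1.** *If $K\ge2$ and $v_q=(1,z_q,\dots,z_q^{k-1})^{\mathrm T}$ with $z_q\in\mathbb C$ for all $q$, then $\gamma\le C(k)N^{-(K-1)/2}$.*

*Proof.* Reversing the entries of $v_q$ and rescaling replaces a non-zero $z_q$ by $1/z_q$. So we may assume that at least $N/2$ of the $z_q$ lie in the closed unit disc. For large $N$, some $K$ of them lie in a disc of radius $O(\sqrt{K/N})$. Taylor expansion to order $K-2$ places the corresponding $v_q$ within $C(k)N^{-(K-1)/2}$ of a subspace of dimension at most $K-1$. Since $\|v_q\|\ge1$, Lemma II.2 applies. Small $N$ are covered by $\gamma\le1$. ∎

For these designs, additional measurements thus never bring the exponent below $(K-1)/2$.

### D. Noise margin for arbitrary rearrangements

The converse rests on a count of sums of lattice points.

**Lemma II.3.** *If $P,Q\subset\{0,\dots,j\}^n$ have at least $K$ elements each, then for every integer $d\ge1$,*
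$$|P+Q|\ge2^{d+1}\big(K-(1+nj)^d\big).$$

*Proof.* Put $w(P)=\sum_{\nu\in P}2^{|\operatorname{supp}\nu|}$. We define a set $P^*\subset\{0,\dots,j\}^n$ with $|P^*|=|P|$ recursively. For $n=0$ let $P^*=P$. For $n\ge1$, split $P$ into slices $P_a$ according to the last coordinate $a$. Replace each slice by $P_a^*$, and permute the slices so that one of largest weight has last coordinate $0$. With $f(a)=w(P_a^*)$ this gives
$$w(P^*)=2\sum_af(a)-\max f.$$

We show by induction on $n$ that
$$|P+Q|\ge\sqrt{w(P^*)w(Q^*)}.\tag{2}$$
This is clear if $n=0$ or if a set is empty. Otherwise, let $g(a)=w(Q_a^*)$, $F=\max f$ and $G=\max g$, and let $h(a)$ be the size of the slice of $P+Q$ at height $a$. The induction hypothesis gives $h(a+a')\ge\sqrt{f(a)g(a')}$. Hence, for $0<t<1$,
$$\{h>t\sqrt{FG}\}\supset\{f>tF\}+\{g>tG\}.$$
Non-empty finite sets $X,X'\subset\mathbb Z$ satisfy $|X+X'|\ge|X|+|X'|-1$. Applying this and integrating over $t$, we obtain
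$$\frac{|P+Q|}{\sqrt{FG}}\ge\frac{\sum f}{F}+\frac{\sum g}{G}-1=\frac12\left(\frac{w(P^*)}F+\frac{w(Q^*)}G\right).$$
The inequality of arithmetic and geometric means yields (2).

At most $(1+nj)^d$ points of $\{0,\dots,j\}^n$ have $d$ or fewer non-zero coordinates, and every other point has weight at least $2^{d+1}$. So both weights in (2) are at least $2^{d+1}(K-(1+nj)^d)$. ∎

We also use two known results.

* **Ruzsa's inequality** [17]. If $P,Q\subset\mathbb R^s$ are finite, $|P|\ge|Q|$, and $P+Q$ lies in no affine hyperplane, then $|P+Q|\ge|P|+s|Q|-s(s+1)/2$.
* **Uniform parametrization.** For a semialgebraic family of subsets of $[-1,1]^p$ and an integer $r$, there is a constant $C$ with the following property. Each member of the family is a union of at most $C$ connected real-analytic submanifolds. Each of these, if its dimension is $n\ge1$, is the union of the images of at most $C$ maps of class $C^r$ on $(0,1)^n$ whose partial derivatives up to order $r$ are bounded by $C$. This is the decomposition into analytic cells [18], followed by the Yomdin–Gromov lemma for families [19].

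**Theorem II.2.** *Let $K\ge2$, $m<K^2/2$ and $d\ge1$, and suppose that $\Delta=K-m/2^{d+1}>1$. Then every scheme of order $K$ with $m$ measurements satisfies*
$$\gamma\le C(m)\,N^{-\beta},\qquad\beta=\Big(\frac K{8m}\Big)^2\big(\Delta^{1/d}-1\big).$$

*Proof.* All constants $C$ in this proof depend only on $m$. Since $\gamma\le1$, we may assume that $N$ is large.

**Step 1: a manifold containing many columns.** Normalize the vectors $u_q,v_q$ of Lemma II.1. The matrices $u_qv_q^{\mathrm T}$ span a space $M$ of dimension at most $m$. Choosing a basis among them shows that the $u_q$ span at most $m$ dimensions, and so do the $v_q$. After isometric changes of coordinates we may take $u_q,v_q\in\mathbb C^m$. In particular, $K\le m$.

All pairs $(u_q,v_q)$ lie in
$$X_M=\{(u,v):\|u\|=\|v\|=1,\ uv^{\mathrm T}\in M\}\subset\mathbb R^{4m}.$$
As $M$ is the kernel of an $m^2\times m^2$ matrix, $X_M$ belongs to a semialgebraic family that depends only on $m$. Apply uniform parametrization with $r=m+1$. We obtain a connected analytic manifold $Y\subset X_M$ that contains $(u_q,v_q)$ for at least $N/C\ge K$ indices $q$. These pairs are distinct, so $n=\dim Y\ge1$.

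**Step 2: initial exponents.** Fix $y\in Y$ and analytic coordinates on $Y$ centered at $y$. Let $O_i(y)\subset\mathbb C^m$ be the complex span of the partial derivatives of $u$ at $y$ of orders $0,\dots,i$. Define $O_i'(y)$ in the same way for $v$.

The components of $u$ span a complex vector space of power series in $n$ variables. By the identity theorem, its dimension equals $\dim\operatorname{span}u(Y)$, which is at least $K$. Order $\mathbb N_0^n$ by total degree and then lexicographically. The initial exponent of a non-zero series is the least exponent with a non-zero coefficient. Let $P$ be the set of initial exponents that occur in this space, and let $Q$ be the corresponding set for $v$. Gaussian elimination gives $|P|,|Q|\ge K$ and
$$|\{\nu\in P:\|\nu\|_1\le i\}|=\dim O_i(y),\qquad|\{\nu\in Q:\|\nu\|_1\le i\}|=\dim O_i'(y).\tag{3}$$
A product of two series, one from each space, is a linear functional of $uv^{\mathrm T}\in M$. These products therefore span at most $m$ dimensions. Initial exponents add under multiplication, so
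$$|P+Q|\le m.\tag{4}$$

**Step 3: we have $n\le8m/K$.** The tangent space of $Y$ at $y$ lies in $O_1(y)\times O_1'(y)$. So we may assume that $\dim O_1(y)\ge n/4$. Put $s=\min\{\dim O_1(y),K\}$. By (3), $P$ contains $s$ points of total degree at most one, and these are affinely independent.

Choose $K$-element subsets of $P$ and $Q$, the first containing these $s$ points. If $s\ge2$, project them generically onto $\mathbb R^{s-1}$. Then (4) and Ruzsa's inequality give
$$m\ge sK-\tfrac12s(s-1)\ge\tfrac12sK,$$
which is also true for $s=1$. Since $m<K^2/2$, we must have $s<K$. Hence $n/4\le s\le2m/K$.

**Step 4: one space of derivatives is small.** Let $j\ge0$ be the largest integer with $1+nj<\Delta^{1/d}$. Then $j\le m$ and
$$\frac{j+1}n\ge\frac{\Delta^{1/d}-1}{n^2}\ge\beta.\tag{5}$$
If $O_j(y)$ and $O_j'(y)$ both had dimension at least $K$, then (3), (4) and Lemma II.3 would give $m>2^{d+1}(K-\Delta)=m$. So at every $y\in Y$, one of these two spaces has dimension less than $K$.

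**Step 5: a cluster.** The image of one of the maps $\varphi:(0,1)^n\to Y$ contains at least $N/C$ of the pairs $(u_q,v_q)$. Choose a preimage of each. By the pigeonhole principle, $K$ of the preimages lie in a cube of side $CN^{-1/n}$. Let $t_0$ be one of them and put $y=\varphi(t_0)$. Suppose that $\dim O_j(y)<K$, the other case being symmetric.

By the chain rule, all derivatives of $u\circ\varphi$ at $t_0$ up to order $j$ lie in $O_j(y)$. By Taylor's theorem, the $K$ vectors $u_q$ lie within $CN^{-(j+1)/n}$ of $O_j(y)$. Lemma II.2 and (5) finish the proof. ∎

*Proof of Theorem II.1, Part 1.* We may add zero rows to $A$ until there are exactly $m$. For large $K_d$ we have $m<K^2/2$. Apply Theorem II.2 with $d+1$ in place of $d$. Then $\Delta\ge K/2$, and we get an exponent of at least $c_d'K^{1/(d+1)}$ with $c_d'>0$. This suffices if the first term of $\alpha$ is the larger one.

Otherwise, apply Theorem II.2 with $d$ itself. For large $K_d$ we have $\Delta^{1/d}\ge2$, and we get an exponent of at least $c_d''(2^{d+1}K-m)^{1/d}$ with $c_d''>0$. In both cases, halving the exponent absorbs $C(m)$ when $N\ge N_0(m)$. ∎

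## III. Sensing Matrix Design

### A. Khatri-Rao products of random Vandermonde matrices

Fix integers $r=n_1\ge n_2\ge\dots\ge n_D\ge2$ and set
$$\Lambda=\{\nu\in\mathbb N_0^D:\nu_i<n_i\text{ for all }i\},\qquad\ell=\prod_in_i,\qquad m_\Lambda=\prod_i(2n_i-1).$$
Throughout, $K\le\ell$ and $N\ge m_\Lambda$. In particular, $N\ge3$, and $2^D$, $Dr$ and $\ell$ are all at most $N$.

Draw nodes $z_1,\dots,z_N\in\mathbb C^D$ whose coordinates are independent and uniformly distributed on the unit disc. Define
$$A=(z_q^\nu)_{\nu\in\Lambda+\Lambda,\ q\in[N]},\qquad L(b)=(b_{\mu+\nu})_{\mu,\nu\in\Lambda}.\tag{6}$$
The matrix $A$ has $m_\Lambda$ rows and is a Khatri-Rao product of $D$ Vandermonde matrices. The map $L$ only copies measurements into a multilevel Hankel matrix.

Equation (1) holds with $u_q=v_q=u(z_q)$, where $u(z)=(z^\nu)_{\nu\in\Lambda}$. Put
$$\sigma=\min_{|S|=K}\sigma_K(U_S).$$
We have $\|L\|\le\sqrt\ell$ and $\|a_q\|\le\sqrt{m_\Lambda}$. So if $\sigma>0$, then (6) is a scheme of order $K$ with
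$$\gamma\ge\sigma^2/N.\tag{7}$$

We first bound determinants, uniformly over all subsets of nodes.

**Lemma III.1.** *Let $P$ be a non-zero polynomial with integer coefficients in the $jD$ coordinates of $j$ nodes. Suppose that it has degree at most $\rho$ in each variable, where $\rho\ge1$. With probability at least $1-N^{-2j}$, we have $|P|\ge N^{-4\rho j}$ at every $j$-tuple of distinct nodes.*

*Proof.* If $\zeta$ is uniform on the unit disc and $a\in\mathbb C$, then $\mathbb P(|\zeta-a|\le t)\le t^2$, and hence $\mathbb E|\zeta-a|^{-1}\le2$. By factorization and Hölder's inequality, a monic polynomial $f$ of degree at most $\rho$ satisfies $\mathbb E|f(\zeta)|^{-1/\rho}\le2$.

Apply this to one variable after another, each time passing to the leading coefficient. The last coefficient is a non-zero integer, so $\mathbb E|P|^{-1/\rho}\le2^{jD}\le N^j$. By Markov's inequality, a given tuple fails with probability at most $N^{-3j}$. There are at most $N^j$ tuples. ∎

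For $j\in[\ell]$ put $\lambda_j=(j/\ell)^{1/D}$ and $\rho_j=\lambda_jr$. Then $1\le\rho_j\le r$. At least $j$ points $\nu\in\Lambda$ satisfy $\nu_i<\lambda_jn_i$ for all $i$. Fix a set $E_j$ of exactly $j$ such points, and note that
$$E_j+E_s\subset\Lambda\quad\text{whenever }\lambda_j+\lambda_s\le1.\tag{8}$$
The determinant $\det(z_q^\nu)_{\nu\in E_j,\,q\in T}$, for $|T|=j$, is a non-zero polynomial because its terms are distinct monomials. By Lemma III.1, with probability at least $1-2N^{-2}$,
$$\big|\det(z_q^\nu)_{\nu\in E_j,\,q\in T}\big|\ge N^{-4\rho_jj}\quad\text{for all }j\in[\ell]\text{ and all }T\subset[N]\text{ with }|T|=j.\tag{9}$$

Used directly, (9) bounds $\sigma$ only with an exponent of order $rK$. We remove the factor $K$ by showing that one approximate linear dependence generates many others.

For $Y\in\mathbb C^{s\times j}$ with $j\le s$, write $\operatorname{vol}Y=\det(Y^{\mathrm H}Y)^{1/2}$. If $W\in\mathbb C^{s\times s}$ and $\omega\ge\max\{1,\|W\|\}$, then
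$$\max_{a,b}|(WY)_{ab}|\ge s^{-1/2}\big(\omega^{-s}\,|\det W|\operatorname{vol}Y\big)^{1/j}.\tag{10}$$
Indeed, $\operatorname{vol}(WY)$ is at least $\operatorname{vol}Y$ times the product of the $j$ smallest singular values of $W$, and that product is at least $\omega^{-s}|\det W|$. On the other hand, $\operatorname{vol}(WY)$ is at most the product of the column norms of $WY$.

**Lemma III.2.** *Assume (9). Take any $K$ of the nodes and relabel them $z_1,\dots,z_K$. Let $|c_1|\ge\dots\ge|c_K|$ and $c_{K+1}=0$, and suppose that $\|\sum_{q\le K}c_qu(z_q)\|\le\varepsilon$. If $1\le J\le s\le K$ and $\lambda_J+\lambda_s\le1$, then*
$$|c_1|\le N^{100Drs/J}\max\{\varepsilon,|c_{s+1}|\}.$$

*Proof.* First consider any $j\le s\le K$ with $\lambda_j+\lambda_s\le1$, and put
$$W=(z_q^\nu)_{\nu\in E_s,\,q\le s},\qquad Y=(c_qz_q^\mu)_{q\le s,\,\mu\in E_j}.$$
The entries of $WY$ are $\sum_{q\le s}c_qz_q^{\mu+\nu}$. By (8), each has modulus at most $K\max\{\varepsilon,|c_{s+1}|\}$.

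We have $\|W\|\le N$, and (9) gives $|\det W|\ge N^{-4\rho_ss}$. The minor formed by the first $j$ rows of $Y$ gives $\operatorname{vol}Y\ge|c_j|^jN^{-4\rho_jj}$. Inserting these bounds in (10) yields
$$|c_j|\le N^{11\rho_ss/j}\max\{\varepsilon,|c_{s+1}|\}.\tag{11}$$

Now let $j_i=\lceil J/2^i\rceil$. As long as $j_i\ge2$, we may apply (11) to the pair $(j_{i+1},j_i)$, because $2\lambda_J\le1$. This gives
$$|c_{j_{i+1}}|\le N^{22\rho_{j_i}}\max\{\varepsilon,|c_{j_i}|\}.$$
For these indices $j_i\le2^{1-i}J$, so the sum of the $\rho_{j_i}$ is at most $r\sum_{i\ge0}2^{(1-i)/D}\le4Dr$. Therefore $|c_1|\le N^{88Dr}\max\{\varepsilon,|c_J|\}$. A last application of (11), to the pair $(J,s)$, proves the lemma. ∎

This already gives a bound that is explicit in the number of factors.

**Theorem III.1.** *Let $K,D\ge1$ and $N\ge5^DK$, and take $n_i=\lceil2K^{1/D}\rceil$ for all $i$. Then (6) uses at most $5^DK$ measurements. With probability at least $1-2N^{-2}$, it is a scheme of order $K$ with*
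$$\gamma\ge N^{-610DK^{1/D}}.$$

*Proof.* We have $2r-1\le5K^{1/D}$, $r\le3K^{1/D}$ and $\lambda_K\le1/2$. On the event (9), Lemma III.2 with $J=s=K$ gives $\sigma\ge K^{-1/2}N^{-100Dr}$. Now use (7). ∎

For fixed $\varepsilon>0$ and large $K$, the choice $D=\lfloor\varepsilon\log_5K\rfloor$ yields at most $K^{1+\varepsilon}$ measurements and an exponent $O_\varepsilon(\log K)$.

### B. Factors with few spare rows

To match the converse we need $\ell$ close to $K$. In this range Lemma III.2 shows only that an approximate dependence has many coefficients that are not too small. We will deduce that such a dependence is destroyed by most small movements of the nodes.

In this subsection, constants $C$ depend only on $D$. Put $\theta=1/(8D)$, assume that $\ell\ge\theta^{-D}$, and set $J=\lfloor\theta^D\ell\rfloor$. Let $\Lambda^+$ be the box defined like $\Lambda$ with sides $n_i+\lceil\theta n_i\rceil-1$, where the first side is increased by one if it is odd. Write $|\Lambda^+|=2h$.

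Since $r\ge1/\theta$, the $i$-th side of $\Lambda^+$ is at most $(1+2\theta)n_i$. Hence
$$\ell/2\le h\le e^{1/4}\ell/2<7\ell/8\le(1-\theta)^D\ell.$$
It follows that
$$\Lambda+E_J\subset\Lambda^+,\qquad\lambda_J+\lambda_h\le1,\qquad1\le h/J\le2\theta^{-D}.\tag{12}$$
We write $\partial$ for the derivative with respect to the first coordinate of $\mathbb C^D$.

**Lemma III.3.** *With probability at least $1-N^{-2}$, the following holds. For every $T\subset[N]$ with $|T|=h$ and every $f(z)=\sum_{\nu\in\Lambda}f_\nu z^\nu$ with $\sum_\nu|f_\nu|^2=1$,*
$$\max_{q\in T}\max\{|f(z_q)|,|\partial f(z_q)|\}\ge N^{-Cr}.$$

*Proof.* Let $W$ be the $2h\times2h$ matrix that maps the coefficients of a polynomial with exponents in $\Lambda^+$ to its values and $\partial$-derivatives at the nodes in $T$.

We check that $\det W$ is a non-zero polynomial, taking $T=[h]$. List $\Lambda^+$ lexicographically as $\nu^{(1)}<\dots<\nu^{(2h)}$, with the first coordinate least significant. The first side is even, so $\nu^{(2q)}=\nu^{(2q-1)}+e_1$. Laplace expansion writes $\det W$ as a sum, over ordered partitions of $\Lambda^+$ into pairs $\{\mu_q,\mu_q'\}$, of the terms
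$$\pm\prod_q(\mu'_{q,1}-\mu_{q,1})\,z_q^{\mu_q+\mu_q'-e_1}.$$
The partition into consecutive pairs, in increasing order, contributes a monomial with coefficient $\pm1$. No other partition produces this monomial, because the two least remaining exponents always have a strictly smaller sum than any other remaining pair.

The degree of $\det W$ in each variable is at most $3r$. By Lemma III.1, with probability at least $1-N^{-2}$, we have $|\det W|\ge N^{-12rh}$ for all $T$. Also $\|W\|\le4hr\le N^4$.

Let $Y\in\mathbb C^{2h\times J}$ have as columns the coefficient vectors of $z^\mu f$ for $\mu\in E_J$, in lexicographic order. To bound its volume we use the Mahler measure $\mathcal M(g)=\exp\int\log|g|$, where the integral is the mean over the unit torus. It is multiplicative and at most the Euclidean norm of the coefficients. By Jensen's formula, it is at least the modulus of the lexicographically leading coefficient. Moreover, by Mahler's inequality [20], the sum of the moduli of the coefficients is at most $2^{\sum_i\deg_ig}\mathcal M(g)$. In particular, $\mathcal M(f)\ge2^{-Dr}\ge N^{-r}$.

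The distance from a column of $Y$ to the span of the preceding columns is the coefficient norm of $gf$, for some $g$ with leading coefficient $1$. This norm is at least $\mathcal M(g)\mathcal M(f)\ge N^{-r}$. Thus $\operatorname{vol}Y\ge N^{-rJ}$.

If $\xi$ denotes the maximum in the statement, the product rule bounds every entry of $WY$ by $r\xi$. Now (10) gives
$$r\xi\ge(2h)^{-1/2}N^{-(8+12r)h/J-r},$$
and the claim follows from (12). ∎

**Theorem III.2.** *For every box $\Lambda$ as in Section III-A, every $K\le\ell$ and every $N\ge m_\Lambda$, with probability at least $1-4N^{-2}$,*
$$\min_{|S|=K}\sigma_K(U_S)\ge N^{-C\left(r+\frac{\ell}{\ell-K+1}\right)},$$
*where $C$ depends only on $D$.*

*Proof.* Assume (9). If $\ell<\theta^{-D}$, then $K$ is bounded in terms of $D$, and (9) with $j=K$ gives $\sigma\ge N^{-5rK}$, which suffices. So let $\ell\ge\theta^{-D}$. If $K\le h$, apply Lemma III.2 with $s=K$ and with $\min\{J,K\}$ in place of $J$. By (12), this gives $\sigma\ge N^{-Cr}$.

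It remains to treat $K>h$. Assume also the conclusion of Lemma III.3. For a sufficiently large constant $C_1=C_1(D)$, put
$$\delta=N^{-C_1r},\qquad\varepsilon=\delta^4N^{-5D\ell/(\ell-K+1)},\qquad\tau=2\varepsilon/\delta.$$
Consider the polynomial map
$$F:\mathbb C^{K(D+1)-1}\to\mathbb C^\ell,\qquad F(c_2,\dots,c_K,\zeta_1,\dots,\zeta_K)=u(\zeta_1)+\sum_{q=2}^Kc_qu(\zeta_q).$$
Suppose that $\sigma<\varepsilon/\sqrt K$. After ordering and normalizing the coefficients, we find $K$ nodes, relabeled $z_1,\dots,z_K$, and a point $w_0=(c_2,\dots,c_K,z_1,\dots,z_K)$ such that
$$1\ge|c_2|\ge\dots\ge|c_K|,\qquad\|F(w_0)\|\le\varepsilon.$$
We show that this is unlikely.

**Step 1: the Jacobian has a bounded right inverse.** Apply Lemma III.2 with $c_1=1$ and $s=h$. For large $C_1$ we have $N^{100Drh/J}\varepsilon<1$, and hence
$$|c_q|\ge N^{-100Drh/J}\quad\text{for }2\le q\le h+1.$$
For a unit vector $y\in\mathbb C^\ell$, put $f(z)=y^{\mathrm H}u(z)$. The row vector $y^{\mathrm H}F'(w_0)$ contains the entries $f(z_q)$ and $c_q\,\partial f(z_q)$ for $2\le q\le h+1$. By Lemma III.3 and (12), its norm is at least $\delta$ when $C_1$ is large. Thus $F'(w_0)$ has a right inverse $R$ with $\|R\|\le1/\delta$.

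**Step 2: there is an exact zero nearby.** On the unit ball about $w_0$, every second partial derivative of a component of $F$ has modulus at most $(Dr)^22^{Dr}\le N^{r+2}$. There are at most $N^2$ variables and $N$ components. So, for large $C_1$, the map $F'$ is Lipschitz on this ball with constant $1/\delta$.

On the ball $\|y\|\le2\varepsilon$, the map $y\mapsto y-F(w_0+Ry)$ therefore has a derivative of norm at most $2\varepsilon/\delta^3\le1/2$. Since $\|F(w_0)\|\le\varepsilon$, it maps this ball into itself. Its fixed point gives a zero $w$ of $F$ with $\|w-w_0\|\le\tau$ at which $F'(w)R$ is invertible.

Consequently, $w$ lies in the union $Z$ of those irreducible components of $\{F=0\}$ whose complex dimension is
$$\kappa=KD-(\ell-K+1).$$
The set $Z$ does not depend on the random nodes. By Bézout's inequality [21], its degree is at most the product of the degrees of the $\ell$ equations. Hence $\deg Z\le(Dr)^\ell\le N^\ell$.

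**Step 3: the nodes are unlikely to be close to $Z$.** We use the standard volume bounds for a complex algebraic set of pure dimension $\kappa$ [22]. The $2\kappa$-dimensional volume of $Z$ in any ball of radius $t$ is at most $\deg Z\cdot\pi^\kappa t^{2\kappa}/\kappa!$. It is at least $\pi^\kappa t^{2\kappa}/\kappa!$ if the center lies on $Z$.

Fix a maximal $2\tau$-separated subset of $Z\cap\{\|w\|\le2N\}$. By these bounds, it has at most $N^\ell(3N/\tau)^{2\kappa}$ points. The zero found in Step 2 has norm at most $2N$. So $(z_1,\dots,z_K)$ lies within $3\tau$ of the $\zeta$-part of one of these points.

For a fixed point and a fixed ordered tuple of nodes, this has probability at most $(3\tau)^{2KD}$. Summing over the points and the at most $N^K$ tuples gives at most
$$N^{K+\ell}(3N)^{2\kappa}\,3^{2KD}\,\tau^{2(\ell-K+1)}\le N^{8D\ell}\,N^{-10D\ell}\le N^{-2}.$$
Adding the failure probabilities of (9) and Lemma III.3, we conclude that $\sigma\ge\varepsilon/\sqrt K$ with probability at least $1-4N^{-2}$. ∎

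### C. Choice of the parameters

A side of length $g$ contributes the factor $2-1/g$ to the ratio $m_\Lambda/\ell$. One short side can therefore save enough measurements to pay for the spare rows that Theorem III.2 needs. The following algorithm balances these two effects.

**Algorithm III.1.**

*Input:* Integers $d\ge1$, $K\ge16^{d+1}$, $m\in[2^dK,2^{d+1}K]$ and $N\ge m$.

*Output:* A sensing matrix $A$ and a rearrangement $L$.

*Procedure:*

1. Set $\Gamma=\max\{K-m/2^{d+1},\,K^{d/(d+1)}\}$.
2. If $\Gamma\le K/16$, set
$$g=\Big\lfloor\frac K{8\Gamma}\Big\rfloor,\qquad a=\lfloor\Gamma^{1/d}\rfloor,\qquad p=\Big\lceil\frac{K+\Gamma}{ga^{d-1}}\Big\rceil.$$
Choose $d+1$ sides, namely $g$, $p$ and $d-1$ copies of $a$.
3. If $\Gamma>K/16$ and $d=1$, choose the single side $K$. If $\Gamma>K/16$ and $d\ge2$, choose the sides that Steps 1 and 2 give for $(d-1,2^dK)$ in place of $(d,m)$.
4. Sort the sides, draw the nodes and return the pair (6).

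*Proof of Theorem II.1, Part 2.* We have $\Gamma^{1/d}\le\alpha$. By Theorem III.2 and (7), it suffices to check that all sides are at least $2$ and that
$$m_\Lambda\le m,\qquad\ell\ge K,\qquad r+\frac\ell{\ell-K+1}=O_d(\Gamma^{1/d}).\tag{13}$$

**Case 1: $\Gamma\le K/16$.** The definition of $\Gamma$ gives $16\le K/\Gamma\le\Gamma^{1/d}$. Hence $g,a\ge2$ and $g\le\Gamma^{1/d}$, so $ga^{d-1}\le\Gamma$. It follows that $p\ge2$ and
$$K+\Gamma\le\ell\le K+2\Gamma\le2K.$$
The number of measurements satisfies
$$m_\Lambda\le2^{d+1}\ell\Big(1-\frac1{2g}\Big)\le2^{d+1}(K+2\Gamma)\Big(1-\frac{4\Gamma}K\Big)\le2^{d+1}(K-\Gamma)\le m.$$
From $g\ge K/(16\Gamma)$ and $a\ge\Gamma^{1/d}/2$ we get $p=\ell/(ga^{d-1})\le2^{d+4}\Gamma^{1/d}$. Finally, $\ell/(\ell-K+1)\le2K/\Gamma\le2\Gamma^{1/d}$. This proves (13).

**Case 2: $\Gamma>K/16$.** For $d=1$ we have $m_\Lambda=2K-1$ and $r=\ell=K<16\Gamma$, so (13) holds.

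For $d\ge2$, the parameters $(d-1,2^dK)$ give the value $\Gamma'=K^{(d-1)/d}\le K/16$ in Step 1. Case 1 then yields $m_\Lambda\le2^dK\le m$ and $\ell\ge K$. It also bounds the last quantity in (13) by a constant multiple of $(\Gamma')^{1/(d-1)}=K^{1/d}<(16\Gamma)^{1/d}$. ∎

## IV. Conclusions

We have determined the noise exponent of rank-based sparsity order estimation, up to constant factors, for every bounded ratio $m/K\ge2$. A single Vandermonde factor gives the optimal order for fixed ratios below $4$. From ratio $4$ on, products of several random Vandermonde factors are better. With $2^dK$ measurements they give an exponent of order $K^{1/d}$, and no linear rearrangement improves this order.

The converse is asymptotic in $N$, and it concerns schemes whose noiseless rank equals the sparsity order. It does not restrict other estimators, such as an exhaustive search over supports. The constants have not been optimized. When $m$ is a power of $K$ greater than one, Theorems II.2 and III.1 no longer match, and we do not know whether the exponent $O_\varepsilon(\log K)$ can be replaced by a constant. Finding explicit nodes with the same margins also remains open.
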